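# The Cost of an Unlocated Break in Estimating Integrated Density Derivative Products

Claude

*Autonomous unpublished manuscript*

SUMMARY

We study estimation of $\int f^{(\gamma)}f^{(\nu)}$, where $0\le\gamma\le\nu$ and $\nu\ge1$, for a density on $[0,1]$ that has more than $\nu$ bounded derivatives away from at most $J\ge2$ breaks. The breaks are at unknown positions and may be arbitrarily close together. We ask how the minimax root-mean-squared error depends on $J$. Put $q=2\nu+1$. If $\log J=o(\log n)$, we find the exact local minimax constant at a smooth density, and also the exact global constant when $J\to\infty$. The least favourable breaks then come in clusters of $2\nu+1$. Each break costs order $(\log n/n)^{1/q}$ if $J\le n^{\beta/q}$ with $\beta<\frac12$. If $J\ge n^{\beta/q}$ with $\beta>\frac12$, the cost falls to order $(n\log n)^{-1/q}$, until the risk saturates. Uniformly consistent estimation is possible if and only if $J=o\{(n\log n)^{1/q}\}$, which is more breaks than consistent estimation of $f^{(\nu)}$ allows.

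*Keywords*: CHANGEPOINTS; DATA BINNING; INFORMATION BOUND; LOCAL POLYNOMIAL FITTING; MINIMAX CONSTANT

## 1. INTRODUCTION

Let $X_1,\ldots,X_n$ be independent observations from a density $f$ on $[0,1]$ that is smooth except at finitely many points, called breaks. The quantity to be estimated is

$$\theta(f)=\theta_{\gamma,\nu}=\int_0^1 f^{(\gamma)}(x)\,f^{(\nu)}(x)\,\mathrm dx,$$

where $0\le\gamma\le\nu$, $\nu\ge1$ and the derivatives are taken between the breaks.

For densities that are smooth everywhere, Bickel and Ritov (1988) obtained the optimal rates and the information bound for $\theta_{\nu,\nu}$, and Laurent (1997) treated more general integrals. Van Es and Hoogstrate (1994) described how kernel estimators deteriorate when smoothness fails. Cheng (1997) proposed estimators for a known boundary, built from local polynomial fits to bin counts. She conjectured that bounds like those of Bickel and Ritov extend to densities that may jump, or whose derivatives may jump, on a finite set.

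We ask what each point of that finite set costs when its position is unknown. For estimating a curve in $L^2$, a fixed number of jumps costs nothing to first order (Oudshoorn, 1998). The rate $n^{-1/(2\nu+1)}$ is familiar from locating a jump in a $\nu$th derivative; see Raimondo (1998), Chen (2021) and Yu *et al.* (2022). We know of no exact minimax constant for $\theta_{\gamma,\nu}$ with unlocated breaks, nor of any result for this functional when their number grows.

We assume that $f$ has more than $\nu$ bounded derivatives between at most $J\ge2$ breaks, and we impose no spacing on the breaks. When $\log J=o(\log n)$ there is an attainable information bound in closed form. Its rate is slower than $n^{-1/2}$, and its constant involves a supremum over $x$ in place of a variance. When $J$ grows like a power of $n$, the cost of a break drops by a logarithmic factor as $J$ passes $n^{1/(4\nu+2)}$. Beyond that point the optimal rate is attained by an estimator that never looks for the breaks.

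Several of our ideas have precedents.

- Exact constants at logarithmically penalized rates go back to Korostelev (1993) and Donoho (1994).
- Inverting local tests, and hiding a signal in one of many positions, are standard devices; see Dümbgen and Spokoiny (2001) and Frick *et al.* (2014).
- The replacement of $n$ by $n\log n$ was found for non-smooth functionals by Lepski *et al.* (1999).
- The closest analogue of our two rates is in Collier *et al.* (2020), for sums of absolute powers of sparse normal means. Here the integrand is a polynomial, and the same pattern is produced by the unknown positions of the breaks.

Section 2 defines the model and the estimators. Their risks and the matching lower bounds are stated in Section 3, and Section 4 gives a consequence for plug-in bandwidths. The theorems are proved in Appendix A.

## 2. THE ESTIMATORS

Fix an integer $s>\nu$ and a number $M>1$. A *break set* of a density $f$ is a finite set $S\subset[0,1]$, containing 0 and 1, such that on each component of $[0,1]\setminus S$

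$$|f^{(k)}|\le M\quad(0\le k<s),\qquad |f^{(s-1)}(x)-f^{(s-1)}(y)|\le M|x-y|.$$

Let $\mathcal F(J)$ consist of the densities that have a break set with at most $J$ interior points. This is condition (8) of Cheng (1997), imposed piecewise, together with bounds on the lower derivatives. The number $J\ge2$ may depend on $n$. Write

$$q=2\nu+1,\qquad \delta=\Big(\frac{\log n}{n}\Big)^{1/q},\qquad \rho=(n\log n)^{-1/q},\qquad \eta=\Big(\frac{2\log n}{qn}\Big)^{1/2}.$$

The first two estimators are intended for few breaks and use only bin counts. Put $\omega=\lceil\log\log n\rceil$, and divide $[0,1]$ into bins of width $b=1/\lceil\omega^2/\delta\rceil$. Let $\tilde f$ be the histogram. For a function $g$, let $\bar g$ be the step function of its bin averages. A *window* $W$ is a closed interval made of $\omega^5$ consecutive bins, and $\|\cdot\|_W$ is the norm of $L^2(W)$.

Call $g\in\mathcal F(J)$ *plausible* if

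$$\|\tilde f-\bar g\|_W\le2(qM)^{1/2}\eta\qquad\text{for every window }W.$$

Let $\hat\theta_0$ be the midpoint of the infimum and supremum of $\theta(g)$ over plausible $g$, or 0 if there is no such $g$.

To obtain the best constant we demand a much closer fit near the breaks of the candidate. Put $\epsilon=\omega^{-1/2}+(\log J/\log n)^{1/4}$. Call a plausible $g$ *accepted* if it has a break set $S_g$, with at most $J$ interior points, such that for every window

$$\|\tilde f-\bar g\|_W\le\begin{cases}\eta\,(\sup_W\sqrt g+\epsilon),&W\cap S_g=\emptyset,\\ \eta\epsilon,&W\cap S_g\ne\emptyset.\end{cases}\tag{1}$$

Let $\hat\theta_1$ be the corresponding midpoint over accepted $g$, or $\hat\theta_0$ if none is accepted. Both estimators use $J$ and $M$, and we do not discuss their computation.

The third estimator is intended for many breaks. Take a smooth, compactly supported function on $\mathbb R^2$ that equals $v_1v_2$ on $[-M,M]^2$, and write it as $\int\varphi(t)e^{\mathrm it\cdot v}\,\mathrm dt$. Then $\varphi$ decreases faster than any power, and

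$$\theta(f)=\int\varphi(t)\chi(t)\,\mathrm dt,\qquad \chi(t)=\int_0^1\exp\{\mathrm it_1f^{(\gamma)}(x)+\mathrm it_2f^{(\nu)}(x)\}\,\mathrm dx.\tag{2}$$

We estimate $\chi(t)$ with a bandwidth that increases with $|t|$. Fix $\lambda\ge1$, and let $m=\lfloor\{\lambda\rho(1+|t|)\}^{-1}\rfloor$. If $m=0$, set $\hat\chi(t)=0$. Otherwise divide $[0,1]$ into $m$ cells $I$ of length $a=1/m$, with centres $x_I$.

Let $w_{I,k}$ vanish outside $I$, and on $I$ let it be the polynomial of degree at most $\nu$ such that $\int w_{I,k}Q=Q^{(k)}(x_I)$ for all polynomials $Q$ of degree at most $\nu$. This is the equivalent kernel of a local polynomial fit with uniform weight. With $w_I=t_1w_{I,\gamma}+t_2w_{I,\nu}$, define

$$\hat\chi(t)=a\sum_I\prod_{j=1}^n\Big\{1+\frac{\mathrm i\,w_I(X_j)}n\Big\},\qquad \hat\theta_2=\operatorname{Re}\int\varphi(t)\hat\chi(t)\,\mathrm dt.\tag{3}$$

Each product has a bounded mean even if its cell contains breaks, so such cells need not be identified.

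## 3. ASYMPTOTIC MINIMAX RISKS

Define

$$D=\Big[2\Big\{\frac{(2\nu)!}{\nu!}\Big\}^2\Big]^{1/q},\qquad G(J)=\max\Big\{\sum_i j_i^{2\nu/q}:\ \sum_i(j_i+1)\le J\Big\},$$

where the maximum is over finite lists of positive integers. For $|w|\le M$ and $x$ not a break, let

$$d_f(x,w)=\begin{cases}w^2-f^{(\nu)}(x)^2,&\gamma=\nu,\\ f^{(\gamma)}(x)\{w-f^{(\nu)}(x)\},&\gamma<\nu.\end{cases}$$

This is the change in the integrand when $f^{(\nu)}(x)$ is replaced by $w$. With the convention $0/0=0$, put

$$A_\pm(f,x)=f(x)^{1/q}\sup_{|w|\le M}\frac{\pm\,d_f(x,w)}{|w-f^{(\nu)}(x)|^{2/q}},\qquad A_\pm(f)=\sup_xA_\pm(f,x).$$

Since $2/q<1$, the quantities $A_\pm(f,x)$ are non-negative continuous functions of $f(x)$, $f^{(\gamma)}(x)$ and $f^{(\nu)}(x)$. Infima over $T$ below are over all estimators based on $X_1,\ldots,X_n$.

**Theorem 1.** Let $J\ge2$ and $\log J=o(\log n)$. Let $f_0\in\mathcal F(0)$ satisfy $\|f_0^{(k)}\|_\infty<M$ for $k<\nu$, and put

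$$\mathcal U_n=\{f\in\mathcal F(J):\|f-f_0\|_\infty\le L\delta^\nu\}.$$

There is an $L_0=L_0(M,\nu)$ such that, for each fixed $L\ge L_0$,

$$\inf_T\sup_{f\in\mathcal U_n}\big[E_f\{T-\theta(f)\}^2\big]^{1/2}=\Big\{\frac{A_+(f_0)+A_-(f_0)}2+o(1)\Big\}\,D\,G(J)\,\delta.\tag{4}$$

The right-hand side is attained by $\hat\theta_1$, which depends on neither $f_0$ nor $L$.

*Remark 1.* A cluster of $j+1$ breaks encloses $j$ short pieces, which must escape detection together. It can then alter $\theta$ by an amount proportional to $j^{2\nu/q}$. The ratio $j^{2\nu/q}/(j+1)$ is greatest at $j=2\nu$, so

$$\lfloor J/q\rfloor(2\nu)^{2\nu/q}\le G(J)\le(J/q)(2\nu)^{2\nu/q}.\tag{5}$$

Thus clusters of $2\nu+1$ breaks do the most harm per break. In particular $G(J)\asymp J$ for $J\ge2$.

*Remark 2.* Expression (4) does not involve $s$. No amount of smoothness between the breaks restores the rate $n^{-1/2}$. For two or more unlocated breaks, the bound sought by Cheng (1997) therefore does not have the form found by Bickel and Ritov.

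Now consider the global risk

$$R_n(J)=\inf_T\sup_{f\in\mathcal F(J)}\big[E_f\{T-\theta(f)\}^2\big]^{1/2}.$$

**Theorem 2.** If $J\to\infty$ and $\log J=o(\log n)$, then $\hat\theta_1$ is asymptotically minimax and

$$R_n(J)\sim J\Big(C_{\gamma,\nu}M^{4\nu+1}\frac{\log n}n\Big)^{1/q},$$

where

$$C_{\nu,\nu}=2\Big\{\frac{(2\nu)!}{\nu!}\Big\}^2\frac{(2\nu-1)^{2\nu-1}}{(2\nu)^{2\nu}},\qquad C_{\gamma,\nu}=\Big\{\frac{(2\nu)!}{\nu!}\Big\}^2\frac{(4\nu)^{2\nu}}{(2\nu+1)^{2\nu+1}}\quad(\gamma<\nu).$$

For example, $C_{1,1}=2$ and $C_{2,2}=243/8$.

**Theorem 3.** Let $J\ge2$ and $n\to\infty$.

(a) If $J\le n^{\beta/q}$ for a fixed $\beta<\frac12$, then $R_n(J)\asymp J(\log n/n)^{1/q}$. This rate is attained by $\hat\theta_0$.

(b) If $J\ge n^{\beta/q}$ for a fixed $\beta>\frac12$, then $R_n(J)\asymp\min\{1,J(n\log n)^{-1/q}\}$. This rate is attained by $\hat\theta_2$, truncated to $[-M^2,M^2]$, for a sufficiently large fixed $\lambda$.

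(c) For every sequence $J$, we have $c\min(1,J\rho)\le R_n(J)\le CJ\delta$ for large $n$, with positive constants $c$ and $C$.

The classes increase with $J$, so parts (b) and (c) give the following.

**Corollary 1.** $R_n(J)\to0$ if and only if $J=o\{(n\log n)^{1/(2\nu+1)}\}$.

*Remark 3.* Once $J\ge cn^{1/q}$, the function $f^{(\nu)}$ cannot be estimated uniformly consistently in $L^2$, even with known breaks. This follows from Assouad's lemma, applied to the perturbations (12) below on adjacent pieces of length $n^{-1/q}$, with coefficients $\pm\kappa$ for a small fixed $\kappa$. Hence there is a range of $J$ in which $\int(f^{(\nu)})^2$ can be estimated and $f^{(\nu)}$ cannot.

*Remark 4.* For $J=n^{1/(2q)+o(1)}$, part (c) determines the risk only within a factor $(\log n)^{2/q}$. We have not determined the constants when $J$ grows like a power of $n$.

## 4. APPLICATION TO PLUG-IN BANDWIDTHS

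Take $\gamma=\nu=2$. Plug-in rules for local linear density estimation aim at

$$h_*(f)=C_K\{n\theta_{2,2}(f)\}^{-1/5},$$

where $C_K$ depends only on the weight function; see equation (13) of Cheng (1997). For smooth densities, Fan and Marron (1992) found the best constant in the $n^{-1/2}$ relative error of bandwidth selection. Theorem 1 gives the best constant for estimating $h_*$ when breaks cannot be ruled out. The statement concerns this target, not the integrated squared error of the resulting density estimate.

**Corollary 2.** Under the conditions of Theorem 1, with $\gamma=\nu=2$ and $\theta(f_0)>0$,

$$\inf_{\hat h}\sup_{f\in\mathcal U_n}\Big[E_f\Big\{\frac{\hat h}{h_*(f)}-1\Big\}^2\Big]^{1/2}=\Big\{\frac{A_+(f_0)+A_-(f_0)}{10\,\theta(f_0)}+o(1)\Big\}G(J)\Big(\frac{288\log n}n\Big)^{1/5}.$$

The bound is attained by substituting $\max(\hat\theta_1,1/\log n)$ for $\theta_{2,2}$.

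*Proof.* For $f\in\mathcal U_n$, inequality (7) below shows that $f''-f_0''=o(1)$ on every piece longer than $\omega\delta$. The other pieces have total length $o(1)$. Hence $\theta(f)\to\theta(f_0)$ uniformly on $\mathcal U_n$.

Any $\hat h$ may be truncated to the smallest closed interval containing $h_*(\mathcal U_n)$ without increasing its risk. It then equals $C_K(nT)^{-1/5}$ for an estimator $T=\theta(f_0)+o(1)$, and

$$\hat h/h_*(f)-1=-\{1+o(1)\}\{T-\theta(f)\}/\{5\theta(f_0)\}.$$

This gives the lower bound. The same expansion holds for $T=\hat\theta_1$ when $f$ is plausible, by Lemma 3. By Lemma 1 the complementary event has probability $O(n^{-2})$, and on it the relative error is $O(\log n)$. ∎

## APPENDIX A: PROOFS

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $J$. In Sections A.1 and A.3, all order terms are uniform over the densities concerned.

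### A.1. Upper bounds for few breaks

**Lemma 1.** The true density $f\in\mathcal F(J)$ is plausible with probability $1-O(n^{-2})$. If $\log J=o(\log n)$, it is accepted with probability $1-o(1)$.

*Proof.* The norm $\|\tilde f-\bar f\|_W$ is the supremum of $n^{-1}\sum_j\{\phi(X_j)-E\phi(X_j)\}$ over functions $\phi$ of unit $L^2$-norm that vanish outside $W$ and are constant on bins. Such a function satisfies $|\phi|\le b^{-1/2}$ and $E\phi(X_1)^2\le v$, where $v=\sup_Wf$. This unit sphere has a $1/\omega$-net with at most $(3\omega)^{\omega^5}\le\exp(\omega^6)$ elements. Bernstein's inequality therefore gives

$$P(\|\tilde f-\bar f\|_W>z\eta)\le\exp\Big\{\omega^6-\frac{(1-1/\omega)^2z^2\log n}{q(v+z\eta b^{-1/2})}\Big\}.\tag{6}$$

Here $\eta b^{-1/2}=O(\omega\delta^\nu)$, and there are at most $\omega^2n^{1/q}$ windows. Taking $z=2(qM)^{1/2}$ proves the first claim.

For the second claim, note that $\epsilon\to0$ and $\epsilon\omega\to\infty$. With $z=\sqrt v+\epsilon$, the fraction in (6) is eventually at least

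$$\frac{(\sqrt v+\epsilon/2)^2}{(\sqrt v+\epsilon/4)^2}\,\frac{\log n}q\ge(1+c\epsilon)\frac{\log n}q.$$

Since $\epsilon\log n/\omega^6\to\infty$, the probabilities sum to $o(1)$ over all windows.

At most $(J+2)(\omega^5+1)$ windows meet a given break set of $f$. For each of them, (6) with $z=\epsilon$ is at most $\exp(\omega^6-c\epsilon^2\log n)$. These probabilities also sum to $o(1)$, because $\log J+\omega^6=o(\epsilon^2\log n)$. ∎

We shall use the following property of the Legendre polynomial $P_\nu$. Among polynomials $Q$ of degree at most $\nu$ with $Q^{(\nu)}=\kappa$, the least value of $\int_0^\ell Q^2$ is $2\kappa^2\ell^q/(qD^q)$. It is attained by a multiple of $P_\nu(2x/\ell-1)$.

**Lemma 2.** Let $f,g\in\mathcal F(J)$ have no break inside an interval $P$ of length $\ell\in[\delta/\omega,\omega\delta]$. Put $u=g-f$, let $P^\circ$ be the union of the bins contained in $P$, and let $z_P=\eta^{-2}\|\bar u\|^2_{P^\circ}$. Then

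$$\sup_P|u^{(k)}|\le C\ell^{-k-1/2}\|\bar u\|_{P^\circ}+C\ell^{\nu+1-k}\qquad(0\le k\le\nu),\tag{7}$$

$$\int_P|u^{(\nu)}|^{2/q}\le\{1+o(1)\}D\delta z_P^{1/q}+o(\delta).\tag{8}$$

*Proof.* Let $Q$ be the Taylor polynomial of $u$ of degree $\nu$ at the centre of $P$. Then $|u^{(k)}-Q^{(k)}|\le C\ell^{\nu+1-k}$ on $P$. By scaling and equivalence of norms, $\sup_P|Q^{(k)}|\le C\ell^{-k-1/2}\|Q\|_P$. It follows that

$$\|Q-\bar Q1_{P^\circ}\|_P\le C(b/\ell)^{1/2}\|Q\|_P.$$

Since $b/\ell\le1/\omega$,

$$\|Q\|_P\le\{1+o(1)\}\|\bar u\|_{P^\circ}+C\ell^{\nu+3/2}.$$

This proves (7).

The Legendre property and the identity $q\eta^2=2\delta^q$ give $\ell|Q^{(\nu)}|^{2/q}\le D\delta(\|Q\|_P/\eta)^{2/q}$. Now (8) follows from subadditivity of $x^{2/q}$, because $\ell^{\nu+3/2}=o(\eta)$ and $\ell^{1+2/q}=o(\delta)$. ∎

For an accepted density $f$, fix a break set $S_f$ satisfying (1). Let $A^\circ_\pm(f)$ be the supremum of $A_\pm(f,x)$ over the windows that do not meet $S_f$.

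**Lemma 3.** Any two plausible densities satisfy $|\theta(g)-\theta(f)|\le CJ\delta$. If $\log J=o(\log n)$ and both are accepted, then

$$\theta(g)-\theta(f)\le D\,G(J)\,\delta\,\{A_+^\circ(f)+A_-^\circ(g)+o(1)\}.\tag{9}$$

*Proof.* Put $u=g-f$, so that $\|\bar u\|_W\le C\eta$ for every window. The two break sets together cut $[0,1]$ into at most $2J+1$ pieces. Let $\Delta_P$ be the contribution of a piece $P$ to $\theta(g)-\theta(f)$. With $\psi=(f+g)/2$,

$$\Delta_P=\int_P\{\psi^{(\gamma)}u^{(\nu)}+\psi^{(\nu)}u^{(\gamma)}\}.$$

Call a piece *long* if its length exceeds $\omega\delta$, and *short* otherwise.

On a long piece, apply (7) to subintervals of length $\omega\delta$. This gives $\sup_P|u^{(k)}|=o(\delta)$ for all $k<\nu$. Integrate by parts once in each term containing $u^{(\nu)}$. Since $\psi^{(\gamma)}$ is bounded and Lipschitz on $P$, we obtain $\Delta_P=o(\delta)$.

A piece shorter than $\delta/\omega$ contributes $o(\delta)$ to the integral of any bounded function. On the other short pieces, (7) gives $\int_P|u^{(k)}|=o(\delta)$ for $k<\nu$. Every short piece therefore satisfies (8) and

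$$\Delta_P=\int_Pd_f\{x,g^{(\nu)}(x)\}\,\mathrm dx+o(\delta)=-\int_Pd_g\{x,f^{(\nu)}(x)\}\,\mathrm dx+o(\delta).\tag{10}$$

Both integrands are bounded in modulus by $C|u^{(\nu)}|^{2/q}$. Hence $\Delta_P=O(\delta)$, which proves the first assertion.

A run $\mathcal R$ of $j<2\omega$ consecutive short pieces lies, with its end points, in some window $W$. Since $\sum_{P\subset\mathcal R}z_P\le\eta^{-2}\|\bar u\|_W^2$, inequality (8) and Hölder's inequality give

$$\int_{\mathcal R}|u^{(\nu)}|^{2/q}\le D\delta\,j^{2\nu/q}(\|\bar u\|_W/\eta)^{2/q}+o(j\delta).\tag{11}$$

Call a maximal run of short pieces a *cluster*. A cluster with $j\ge\omega$ pieces can be split into runs of between $\omega$ and $2\omega-1$ pieces. By (11) it contributes $O(j\delta\omega^{-1/q})+o(j\delta)=o(j\delta)$.

For a cluster with $j<\omega$ pieces, choose a window $W$ containing it. There are three cases.

(i) *$W$ meets both $S_f$ and $S_g$.* Then $\|\bar u\|_W\le2\epsilon\eta$ by (1), and the contribution is $o(j\delta)$.

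(ii) *$W$ meets only $S_g$.* Then $\|\bar u\|_W\le\eta(\sup_W\sqrt f+2\epsilon)$, and $f$ varies by $o(1)$ on $W$. By (10) and (11), the contribution is at most

$$D\delta j^{2\nu/q}A_+^\circ(f)+o(j\delta).$$

Since $0,1\in S_f$, the $j+1$ end points of the pieces are interior points of $S_g$.

(iii) *$W$ meets only $S_f$.* The same bound holds with $A_-^\circ(g)$, and the cluster uses $j+1$ interior points of $S_f$.

Different clusters have no end point in common. The sum of $j^{2\nu/q}$ is therefore at most $G(J)$ in each of cases (ii) and (iii). The remainders total $o(J\delta)$, which proves (9). ∎

All values of $\theta$ lie in $[-M^2,M^2]$. Lemmas 1 and 3 thus show that $\hat\theta_0$ has root-mean-squared error $O(J\delta)$ for every $J$. This is the upper bound in Theorem 3(a) and (c).

Now let $\log J=o(\log n)$. When the true density is accepted, the error of $\hat\theta_1$ is at most half the supremum of (9) over accepted pairs. When it is plausible but not accepted, an event of probability $o(1)$, the error is $O(J\delta)$. The remaining event has probability $O(n^{-2})$. It is therefore enough to bound $A^\circ_\pm$ for accepted densities, on the event that the true density is accepted.

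For Theorem 1, let the true $f\in\mathcal U_n$ and another density $g$ both be accepted. Let $P$ be an interval of length $\omega\delta$ in a window that misses $S_g$. Then

$$\|\bar g-\bar f_0\|_{P^\circ}\le C\eta+L\delta^\nu(\omega\delta)^{1/2}.$$

By (7), $\sup_P|g^{(k)}-f_0^{(k)}|=o(1)$ for $k\le\nu$. Hence $A_\pm^\circ(g)\le A_\pm(f_0)+o(1)$, which gives the upper bound in (4).

For Theorem 2, let $A^*$ be the maximum of $A_\pm(f,x)$ over all permitted values of $f(x)$ and its derivatives. It is the same for both signs, as we see by exchanging $w$ and $v=f^{(\nu)}(x)$. If $\gamma<\nu$,

$$A^*=2^{(2\nu-1)/q}M^{(4\nu+1)/q}.$$

If $\gamma=\nu$, we maximize $|w+v|\,|w-v|^{(2\nu-1)/q}$ subject to $|w+v|+|w-v|\le2M$, and find

$$A^*=q(2\nu-1)^{(2\nu-1)/q}(2\nu)^{-4\nu/q}M^{(4\nu+1)/q}.$$

The risk of $\hat\theta_1$ is at most $\{A^*+o(1)\}DG(J)\delta$. By (5), this is the value in Theorem 2.

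### A.2. Lower bounds for few breaks

We use two standard facts. First, suppose that $\theta\ge t_+$ under one prior and $\theta\le t_-<t_+$ under another, and that the two marginal laws of the data are at total variation distance $o(1)$. Then the minimax root-mean-squared error is at least $\{\frac12-o(1)\}(t_+-t_-)$. This follows from the inequality

$$(t_+-T)_+^2+(T-t_-)_+^2\ge\tfrac12(t_+-t_-)^2.$$

Second, it suffices to bound that distance for a Poisson process with intensity proportional to $f$, provided that the process has at least $n$ points with probability tending uniformly to 1. A sample of size $n$ can then be drawn from its points. In this section the intensity is $n'f$, with $n'=n+n^{2/3}$.

Let $f_0\in\mathcal F(J_0)$ be fixed, with $\|f_0^{(k)}\|_\infty<M$ for $k<\nu$. Choose a point $x_0$ outside its break set with $f_0(x_0)>0$, and a number $|w|<M$ with $\kappa=w-f_0^{(\nu)}(x_0)\ne0$. Take a small interval $I$ about $x_0$, free of breaks, on which $|f_0^{(\nu)}+\kappa|\le M$ and $v=\inf_If_0>0$. Fix $0<\alpha<1$.

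A *bump of size $j$* is a function $u$ supported on $j$ adjacent intervals, each of length

$$\ell=D\delta\{\alpha v/(j\kappa^2)\}^{1/q}.$$

On each such interval $(y,y+\ell)$ it is given by

$$u(x)=\kappa\ell^\nu\frac{\nu!}{(2\nu)!}\,P_\nu\Big\{\frac{2(x-y)}\ell-1\Big\}.\tag{12}$$

A bump uses $j+1$ breaks and has integral 0. On its support $u^{(\nu)}=\kappa$, the higher derivatives vanish and the lower derivatives are $O(\delta)$. Also $|u|\le|\kappa|\ell^\nu\le L_0(M,\nu)\delta^\nu$, and

$$n\int u^2/f_0\le2\alpha q^{-1}\log n.\tag{13}$$

Take sizes $j_1,\ldots,j_k$ with $\sum(j_i+1)\le J-J_0$, and divide $I$ into $k$ equal parts. In part $i$ there is room for $N_i\ge c/(kj_i\delta)$ disjoint translates of a bump of size $j_i$. Add one of them to $f_0$, chosen uniformly and independently for each $i$. For large $n$ this defines a prior on $\mathcal F(J)$, under which

$$\theta(f)-\theta(f_0)=D\delta\Big(\frac{\alpha v}{\kappa^2}\Big)^{1/q}\{d_{f_0}(x_0,w)+O(|I|)+o(1)\}\sum_ij_i^{2\nu/q}.\tag{14}$$

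Under $f_0$, the likelihood ratio of the mixture is a product of independent factors $\bar\Lambda_i$. Each $\bar\Lambda_i$ is an average of $N_i$ independent likelihood ratios $\Lambda$ with mean 1. For $1<p\le2$, inequality (13) gives

$$\log E\Lambda^p=n'\int f_0\{(1+u/f_0)^p-1-pu/f_0\}\le\{p(p-1)\alpha/q+o(1)\}\log n.$$

The inequality of von Bahr and Esseen (1965) states that $E|\sum Y_l|^p\le2\sum E|Y_l|^p$ for independent centred variables and $1\le p\le2$. It yields

$$E|\bar\Lambda_i-1|^p\le4N_i^{1-p}\,n^{p(p-1)\alpha/q+o(1)}.\tag{15}$$

*Theorems 1 and 2.* If $\log J=o(\log n)$, then $N_i\ge n^{1/q-o(1)}$. Choose $p<1/\alpha$. Then (15) is $O(n^{-c})$, and the total variation distance from the law under $f_0$ is at most $\sum_iE|\bar\Lambda_i-1|=o(1)$.

Choose sizes that attain $G(J-J_0)$. Form one prior from a pair $(x_0,w)$ that nearly attains $A_+(f_0)$, and another from a pair that nearly attains $A_-(f_0)$. If either quantity is 0, use the point mass at $f_0$ instead. Apply (14), let $n\to\infty$, and then let $|I|\to0$, $\alpha\to1$ and the pairs approach the suprema. The resulting lower bound is

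$$\tfrac12\{A_+(f_0)+A_-(f_0)-o(1)\}\,D\,G(J-J_0)\,\delta.\tag{16}$$

For $J_0=0$ both priors are supported in $\mathcal U_n$. This completes the proof of Theorem 1.

For Theorem 2, take $J_0=2$. Let $f_0$ be a polynomial of degree at most $\nu$ on each of two short intervals at the ends of $[0,1]$. Its values and derivatives at 0 and 1 can be chosen strictly within the bounds, so that $A_+(f_0)$ and $A_-(f_0)$ are both as close to $A^*$ as we wish. In between, let $f_0$ be the constant that makes the integral 1. This constant lies in $(0,M)$ if the end intervals are short enough. Since $G(J-2)\sim G(J)$, bound (16) completes the proof of Theorem 2.

*Theorem 3(a).* Take

$$f_0(x)=1+t_0\{x^\gamma-1/(\gamma+1)\},\tag{17}$$

with $t_0>0$ so small that $f_0>0$ and all bounds defining $\mathcal F(0)$ are strict. Then $f_0^{(\gamma)}$ is a positive constant, so we can choose $w$ with $d_{f_0}(x_0,w)>0$. Use $k=\lfloor J/2\rfloor$ bumps of size 1. For small $I$, the change (14) is at least $cJ\delta$. By (15) with $p=2$, the $\chi^2$-divergence is at most

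$$\exp\{CJ^2\delta\,n^{2\alpha/q+o(1)}\}-1.$$

This tends to 0 if $\alpha<\frac12-\beta$, which proves part (a).

### A.3. Upper bound for many breaks

Fix $t$ with $m\ge1$, so that $\lambda\rho(1+|t|)\le a\le2\lambda\rho(1+|t|)$. Write $U_I$ for the product in (3), and put $\mu_I=\int w_If$. Since $|w_I|\le C|t|a^{-\nu-1}$ and $\nu\ge1$,

$$n^{-1}\int w_I^2f\le C_1\lambda^{-q}\log n,\qquad \mu_I^2/n\le C_1\rho\log n=o(1),\tag{18}$$

where $C_1$ depends on neither $t$ nor $\lambda$.

We have $EU_I=(1+\mathrm i\mu_I/n)^n$. For large $n$, therefore, $|EU_I|\le2$ and $|EU_I-e^{\mathrm i\mu_I}|\le\mu_I^2/n$. If $I$ has no break in its interior, Taylor's theorem gives

$$\mu_I=t_1f^{(\gamma)}(x)+t_2f^{(\nu)}(x)+O(|t|a)\qquad(x\in I).$$

There are at most $J$ other cells. Hence

$$|E\hat\chi(t)-\chi(t)|\le C(Ja+|t|a+|t|^2/n).$$

By (18), $E|U_I|^2=(1+n^{-2}\int w_I^2f)^n\le n^{C_1\lambda^{-q}}$. For distinct cells, $w_Iw_{I'}=0$ almost everywhere, so the covariance of $U_I$ and $U_{I'}$ is

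$$\Big\{1+\frac{\mathrm i(\mu_I-\mu_{I'})}n\Big\}^n-\Big\{1+\frac{\mathrm i(\mu_I-\mu_{I'})}n+\frac{\mu_I\mu_{I'}}{n^2}\Big\}^n.$$

Both bases have modulus $1+o(1/n)$. The covariance is thus $O(|\mu_I\mu_{I'}|/n)=O(\rho\log n)$. Altogether, for fixed $\lambda$,

$$\{E|\hat\chi(t)-\chi(t)|^2\}^{1/2}\le C(1+|t|)^2\big(J\rho+\rho^{1/2}n^{C_1\lambda^{-q}}\big).$$

This also holds when $m=0$, because then $|\chi(t)|\le1<\lambda\rho(1+|t|)$.

Choose $\lambda$ so that $C_1\lambda^{-q}<(\beta-\frac12)/q$. For $J\ge n^{\beta/q}$, the second term in the last bracket is then $o(J\rho)$. By (2) and Minkowski's inequality, $\hat\theta_2$ has root-mean-squared error $O(J\rho)$. Truncation gives the upper bound in Theorem 3(b).

### A.4. Lower bound for many breaks

We show that $R_n(J)\ge c\min(1,J\rho)$ whenever $J\to\infty$. Together with part (a), this proves the remaining assertions of Theorem 3. The idea is that random jumps in the $(\nu-1)$th derivative can imitate a slope. Lévy exponents that agree near the origin were used for volatility estimation by Jacod and Reiss (2014).

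*The priors.* Let $H$ be a real Schwartz function with $\int e^{\mathrm izy}H(y)\,\mathrm dy=1$ for $|z|\le1$. For $\iota\in\{0,1\}$, let $Z$ be the sum of a linear drift of slope $\iota$ and a compound Poisson process on $[0,1]$. The jump measure has density $(H')_+$ if $\iota=1$, and $(H')_-$ if $\iota=0$. The characteristic exponents satisfy

$$\Psi_1(z)-\Psi_0(z)=\mathrm iz+\int(e^{\mathrm izy}-1)H'(y)\,\mathrm dy=0\qquad(|z|\le1).\tag{19}$$

Take $k=\lfloor c_0\min(J,1/\rho)\rfloor$ independent copies $Z_1,\ldots,Z_k$, where $c_0$ is small. For a small fixed $\tau\in(0,\frac14]$, define

$$u\{(l-1+y)\rho\}=\tau\rho^\nu\int_0^y\frac{(y-z)^{\nu-1}}{(\nu-1)!}\,\mathrm dZ_l(z)\qquad(0\le y<1,\ 1\le l\le k),$$

and put $u=0$ on $[k\rho,1]$. With $f_0$ as in (17), let

$$F=(\sqrt{f_0}+u)^2,\qquad f=F\Big/\int F.$$

With probability $1-o(1)$, the function $u$ has at most $J$ breaks and every $Z_l$ has total variation at most $\rho^{-3/4}$. The first statement follows from the law of large numbers if $c_0$ is small, and the second from Chebyshev's inequality.

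On this event, the derivatives of $u$ of order less than $\nu$ are uniformly $o(1)$. Between the breaks in $[0,k\rho]$ we have $u^{(\nu)}=\tau\iota$, and the higher derivatives vanish. On that interval, therefore,

$$F^{(r)}-f_0^{(r)}=\begin{cases}o(1),&r<\nu,\\2\tau\iota\sqrt{f_0}+o(1),&r=\nu,\\O(\tau),&\nu<r\le s.\end{cases}$$

Elsewhere $F=f_0$, so $\int F=1+o(k\rho)$. For small $\tau$ it follows that $f\in\mathcal F(J)$. Moreover $\theta(f)-\theta(f_0)$ is $o(k\rho)$ if $\iota=0$, and is at least $ck\rho$ if $\iota=1$.

Conditioning the priors on this event changes the marginal laws by $o(1)$. It remains to show that the two unconditioned mixtures of Poisson processes with intensity $2nF$ are at total variation distance $o(1)$.

*The distance between the mixtures.* We borrow two devices from quantum statistics: coherent states, and a truncation of the kind in Winter's (1999) gentle measurement lemma. The argument is given in full.

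For a point configuration $\mathbf x$, put

$$\xi_u(\mathbf x)=\exp\Big(\tfrac12-n\int F\Big)\prod_{x\in\mathbf x}\Big[(2n)^{1/2}\{\sqrt{f_0}(x)+u(x)\}\Big].$$

Then $\xi_u^2$ is the density of the process with respect to the unit rate Poisson law. In the $L^2$-space of that law,

$$\langle\xi_u,\xi_{u'}\rangle=\exp(-n\|u-u'\|_2^2).$$

Let $B$ be a Brownian motion, and put $\zeta_u=\exp\{\mathrm i(2n)^{1/2}\int u\,\mathrm dB\}$. These vectors have the same inner products, in the $L^2$-space of Wiener measure. Hence $\xi_u\mapsto\zeta_u$ extends to an isometry between the closed complex linear spans.

Write $\xi\otimes\xi$ for the rank one operator $\phi\mapsto\langle\phi,\xi\rangle\xi$, and $E_\iota$ for expectation under prior $\iota$. The mixture probability of an event $\mathcal E$ is the trace of $1_{\mathcal E}E_\iota(\xi_u\otimes\xi_u)$. By the isometry, the total variation distance is at most the trace norm $\|\Sigma_1-\Sigma_0\|_1$, where $\Sigma_\iota=E_\iota(\zeta_u\otimes\zeta_u)$.

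Rescale $B$ on the $k$ intervals to obtain standard Brownian motions $B_l$ on $[0,1]$. Fubini's theorem gives

$$(2n)^{1/2}\int u\,\mathrm dB=\sum_l\int_0^1V_l\,\mathrm dZ_l,\qquad V_l(z)=\tau\Big(\frac2{\log n}\Big)^{1/2}\int_z^1\frac{(y-z)^{\nu-1}}{(\nu-1)!}\,\mathrm dB_l(y).$$

The last integral is the $(\nu-1)$-fold integral of $B_l(1)-B_l(\cdot)$, so it is bounded by the supremum of the modulus of that process. Let $\mathcal G$ be the set of paths on which $\sup_z|V_l(z)|\le\frac12$ for all $l$. By the reflection principle,

$$P(\mathcal G^c)\le4k\exp\{-\log n/(16\tau^2)\}\le4k/n\to0.$$

At a pair of paths $(B,\tilde B)$, the integral kernel of $\Sigma_\iota$ is

$$E_\iota\exp\Big\{\mathrm i\sum_l\int_0^1(V_l-\tilde V_l)\,\mathrm dZ_l\Big\}=\exp\Big[\sum_l\int_0^1\Psi_\iota\{V_l(z)-\tilde V_l(z)\}\,\mathrm dz\Big].$$

By (19), this does not depend on $\iota$ on $\mathcal G\times\mathcal G$. Thus $1_{\mathcal G}\Sigma_11_{\mathcal G}=1_{\mathcal G}\Sigma_01_{\mathcal G}$. Finally, $|\zeta_u|=1$, so

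$$\|\zeta_u\otimes\zeta_u-(1_{\mathcal G}\zeta_u)\otimes(1_{\mathcal G}\zeta_u)\|_1\le2P(\mathcal G^c)^{1/2}.$$

Averaging over each prior gives $\|\Sigma_1-\Sigma_0\|_1\le4P(\mathcal G^c)^{1/2}\to0$. This completes the proof of Theorem 3. ∎
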